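# The Price of Concurrency in Hierarchical Bayesian Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Similar bandit tasks can be solved one after another or side by side. In Gaussian hierarchical models, known regret bounds charge little for the second option: a cost per task that does not grow with the horizon. We show that this fails for Bernoulli rewards and general task priors, and we determine the true cost. Suppose that each task has $K$ arms and lasts $n \ge K$ rounds, with $K$ above a universal constant. As the number of tasks grows, the worst-case gap between the optimal concurrent and sequential Bayes regrets is $\Theta(\sqrt K\,(n(K+\log n))^{1/4})$ per task. The lower bound applies to every algorithm, and its hyper-parameter is a single bit. Its proof forces a concurrent agent to repeat a costly search that an agent who knows the bit performs once.

## 1 INTRODUCTION

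In a *stochastic bandit*, an agent repeatedly pulls arms with unknown mean rewards, and must balance learning these means against collecting reward. Many applications involve a population of such problems, for instance one per user. A *hierarchical Bayesian bandit* (Hong et al., 2022) relates these tasks by drawing them from a common prior with an unknown *hyper-parameter*. The agent may have to act in many tasks in the same round.

Hong et al. (2022) analyze hierarchical Thompson sampling in a $d$-dimensional Gaussian model with $m$ tasks of length $n$. Their sequential bound is $\tilde O(d\sqrt{mn(c_1m+c_2)})$, where $c_1$ accounts for the task parameters and $c_2$ for the hyper-parameter. Acting in $L$ tasks at once multiplies $c_2$ by a factor that is bounded in $L$, and adds $O(d^{3/2})$ per task. For large $m$, the two bounds thus differ by a cost per task that is independent of $n$. The authors expect their tools to extend to general sub-Gaussian models, and they leave lower bounds open.

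A horizon-free cost is plausible in any model, since feedback is only one round late and a large population supplies unlimited data. We show that it is nevertheless unattainable. In $K$-armed Bernoulli bandits, the worst-case price of concurrency per task is of order
$$\Psi(K,n)=\sqrt K\,\big(n(K+\log n)\big)^{1/4},$$
which is $\Theta(K^{3/4}n^{1/4})$ when $K\ge\log n$. In our hard model, one unknown bit costs a sequential agent at most $n^2$ in total. It costs any concurrent agent $\Omega(\Psi)$ in every task, however many tasks there are.

Two effects produce this rate. First, tasks that have run for $t$ rounds reveal only moments of degree at most $t$ of the task prior. This can hide a valuable hyper-parameter for $\tau\asymp\sqrt{n(K+\log n)}$ rounds. Second, these rounds can cost $\sqrt{K\tau}$, their full minimax regret, *on top of* the optimal regret with a known prior. The second effect is our main technical contribution. It does not follow from the first, because an agent could postpone the decisions that depend on the hyper-parameter, and explore in the meantime as it would have to anyway.

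Section 2 defines the price of concurrency. Section 3 gives an algorithm that attains it, and Section 4 gives the hard model. Section 5 states the main lemmas and Section 6 the regret bounds. Section 7 discusses earlier work. The remaining proofs are in the appendices.

## 2 SETTING

We write $c$ and $C$ for positive universal constants, and $x\wedge y$ for $\min\{x,y\}$. The *moments of degree at most $\tau$* of a distribution are the means of all monomials of total degree at most $\tau$.

We use the general model of Hong et al. (2022, Section 2) with $K$ arms and Bernoulli rewards:
$$\mu_*\sim Q,\qquad \theta_s\mid\mu_*\sim P(\cdot\mid\mu_*),\qquad Y_{s,t}\mid A_{s,t},\theta_s\sim\mathrm{Ber}(\theta_{s,A_{s,t}}).$$
The task parameters $\theta_1,\dots,\theta_m\in[0,1]^K$ are independent given $\mu_*$. The agent knows the *model* $(Q,P)$.

Let $L$ divide $m$. The tasks arrive in groups of $L$, and each group is served for $n$ consecutive rounds. In a round, the agent pulls one arm in every task of the group and then sees all $L$ rewards. The schedule is *sequential* when $L=1$ and *fully concurrent* when $L=m$. Pulling arm $a$ in task $s$ has regret $\max_{a'}\theta_{s,a'}-\theta_{s,a}$. We denote by $\mathcal{BR}_L(m,n)$ the smallest expected total regret of any agent. The *price of concurrency* is
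$$\mathrm{Price}(K,n)=\limsup_{m\to\infty}\ \sup_{Q,P}\ \frac{\mathcal{BR}_m(m,n)-\mathcal{BR}_1(m,n)}{m}.$$

A *policy* is a possibly randomized rule for acting in one task for $n$ rounds. Stopping a policy early never increases its regret. The *oracle regret* $R_*$ is the smallest Bayes regret of a policy that is told $\mu_*$. A policy is *$\tau$-blind* if it is told $\mu_*$ only after round $\tau$.

## 3 ALGORITHM

Our algorithm uses a few tasks, called *scouts*, to estimate moments of the task prior. The other tasks start with MOSS, whose regret in $\tau\ge K$ rounds is at most $C\sqrt{K\tau}$ for all rewards in $[0,1]$ (Audibert and Bubeck, 2009).

**Algorithm 1.** Let $\tau=n\wedge\lfloor14\sqrt{n(K+\log n)}\rfloor$ and let $r$ be an integer parameter.

1. For each monomial $\prod_a\theta_a^{\alpha_a}$ of degree at most $\tau$, reserve $r$ scouts in the first group. Each pulls every arm $a$ exactly $\alpha_a$ times. Estimate the moment by the average over these scouts of the product of their rewards.
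2. In the other tasks of the first group, run MOSS for $\tau$ rounds.
3. Find a distribution $\hat P$ on $[0,1]^K$ whose moments are closest to the estimates in $\ell_1$. Let $\hat\pi$ be its Bayes-optimal $n$-round policy.
4. Start $\hat\pi$ from an empty history in all non-scout tasks, including those of later groups.

The algorithm uses neither $Q$ nor $P$. It is not computationally efficient, and its purpose is to show that our lower bound is tight.

## 4 HIERARCHICAL BERNOULLI BANDITS

Now we describe the hard model. It has an integer parameter $k\le K/5$, small positive parameters $g,\epsilon,p$, and distributions $(\Lambda_w)_{w\in\mathbb Z_k}$ on $[0,1]\times[0,1]^k$.

### 4.1 Task Prior

The hyper-parameter $\mu_*$ is uniform on $\{1,2\}$. A task is *urgent* or *slow* with equal probability. Independently, it draws $Z,V_1,V_2$ i.i.d. uniformly from $\mathbb Z_k$. Let
$$V=V_{\mu_*},\qquad W=Z+V,\qquad (b,\lambda)\sim\Lambda_W.$$
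There are five blocks of $k$ arms, each indexed by $a\in\mathbb Z_k$, with the means below. Any remaining arms have mean zero.

| Block | Urgent task | Slow task |
|---|---|---|
| Prize | $b+g\,\mathbb 1\{a=Z\}$ | $b+\epsilon\,\mathbb 1\{a=Z\}$ |
| Lock | $\lambda_a$ | $\lambda_a$ |
| Alarm | $p\,\mathbb 1\{a=Z\}$ | $0$ |
| Key $i$, for $i=1,2$ | $0$ | $p\,\mathbb 1\{a=V_i\}$ |

The alarm and key arms are *signal arms*. A signal arm is *live* if its mean is $p$, and it *fires* when it returns $1$. Let $T$ be the first round in which a signal arm fires, and $T'$ the first round in which an arm of key $\mu_*$ fires. Either is infinite if there is no such round. Let $N_Z(t)$ count the pulls of prize arm $Z$ in the first $t$ rounds.

### 4.2 Locks

In a slow task, the agent can find $Z$ by learning $W$ from the rewards and $V$ from key $\mu_*$. We call a policy *open* if it is told both $\mu_*$ and $V$. Let $R_{\rm open}$ be the smallest Bayes regret of an open policy on a slow task.

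Let $\beta=10^{-4}$ and $0<\epsilon\le0.01\sqrt{k/n}$. We call $(\epsilon,(\Lambda_w))$ a *$\tau$-lock* if it has three properties.

- **(L1)** All $\Lambda_w$ have the same moments of degree at most $\tau$.
- **(L2)** Under each $\Lambda_w$, we always have $|b-1/2|\le\beta$, and $\max_a\lambda_a\le b$ with probability at least $1-1/n$.
- **(L3)** For any $p\le1/4$, consider a policy that is told $\mu_*$ and runs on a slow task. If $\mathbb P(T'\le n)<0.9$, its Bayes regret is at least $R_{\rm open}+\sqrt{k\tau}$.

Given the task type and $(Z,V_1,V_2)$, the arm means are affine in $(b,\lambda)$. So by (L1), their conditional moments of degree at most $\tau$ do not depend on $\mu_*$. In particular, the two task priors agree on these moments. Moreover, under a $\tau$-blind policy, $\mu_*$ is independent of the pair formed by the task type and the first $\tau$ rounds.

## 5 KEY IDEAS IN OUR ANALYSES

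### 5.1 Reduction to One Task

We first show that concurrent tasks cannot help each other while the moments that they reveal carry no information.

**Lemma 1.** *In any model, the Bayes regret of any agent in any single task is at least $R_*$. If all task priors have the same moments of degree at most $\tau$, then its Bayes regret in a task of the first group equals that of some $\tau$-blind policy.*

*Proof.* For a history $h$ of one task, let
$$\ell_\mu(h)=\int\prod_{(a,y)\in h}\theta_a^y(1-\theta_a)^{1-y}\,P(\mathrm d\theta\mid\mu).$$
Fix task $s$, and condition on $\mu_*=\mu$, on $\theta_s$, and on all past observations. In another task with history $h$, arm $a$ returns $1$ with probability $\ell_\mu(h,(a,1))/\ell_\mu(h)$, independently across tasks. Thus a policy that knows $\mu_*$ can simulate all other tasks and reproduce the agent in task $s$. In the first $\tau$ rounds, these ratios involve only moments of degree at most $\tau$, so the simulation does not need $\mu_*$. ∎

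### 5.2 Repeated Search

Let $\kappa=k/p$. An oracle can cycle through the alarm and key $\mu_*$ until an arm fires. After about $2\kappa$ pulls, it has learned either $Z$ in an urgent task or $V$ in a slow task.

A blind policy cannot postpone this search, because neglecting an urgent task for $\tau$ rounds costs $g\tau\gg\kappa$. In half of the slow tasks, its search ends in the wrong key. Property (L3) then forces a second search. The next lemma shows that no policy avoids this loss.

**Lemma 2.** *There is a universal constant $\eta\in(0,0.1]$ with the following property. Take a $\tau$-lock with $k\ge1/\eta$ and $\eta^{-6}k\le\tau\le\eta^2n$, and set*
$$g=\eta\sqrt{k/\tau},\qquad\kappa=\eta^2\sqrt{k\tau},\qquad p=k/\kappa.$$
*Then every $\tau$-blind policy has Bayes regret at least $R_*+\kappa/200$.*

The proof is in Appendix B. The difficulty is that we cannot compute $R_*$ to precision $\kappa$. Instead, we compare both the oracle and the blind policy to $R_{\rm open}$, which cancels.

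### 5.3 Length of the Blind Period

The next two lemmas identify the right $\tau$. They are proved in Appendices C and D.

**Lemma 3.** *If $k$ is a power of two, and both $k$ and $n/k$ exceed a universal constant, then a $\tau$-lock exists with $\tau=\Theta(\sqrt{n(k+\log n)})$.*

For large $k$, we write $W$ into the lock arms with an error-correcting code. For small $k$, we write it into a fast oscillation in the density of $b$.

**Lemma 4.** *Let $nf(\theta)$ be the expected reward of an $n$-round policy. There is a polynomial $q$ of degree at most $n\wedge14\sqrt{n(K+\log n)}$ with $|f-q|\le1/n$ on $[0,1]^K$.*

## 6 REGRET BOUNDS

The theorems in this section are proved in Appendix E.

### 6.1 Sequential and Concurrent Regret

Our main result separates the two schedules.

**Theorem 5 (Lower bound).** *There is a universal constant $K_0$ such that, for any $K_0\le K\le n$, some model with $Q$ uniform on two points satisfies*
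$$\mathcal{BR}_1(m,n)\le mR_*+n^2,\qquad \mathcal{BR}_L(m,n)\ge mR_*+cL\,\Psi(K,n)$$
*for all $m$ and all $L$ dividing $m$.*

The model does not depend on $m$ or $L$. The excess regret is therefore linear in the number of concurrent tasks, with a coefficient that is polynomial in the horizon. This holds for hierarchical Thompson sampling, with any forced exploration, and for every other algorithm.

Theorem 5 does not contradict the bounds of Hong et al. (2022). Their Gaussian task prior is determined by its mean, which a large group reveals at once. The theorem shows that a horizon-free gap between concurrent and sequential regret cannot extend to all sub-Gaussian models.

### 6.2 Tightness of Regret Bounds

For large groups, no model is harder than ours by more than a constant factor.

**Theorem 6 (Upper bound).** *For any $2\le K\le n$, there are $r$ and $L_0$, depending only on $K$ and $n$, such that for every model and every $L\ge L_0$, the Bayes regret of Algorithm 1 is at most*
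$$mR_*+CL\,\Psi(K,n)+6m.$$

Lemma 1 gives $\mathcal{BR}_1(m,n)\ge mR_*$. So Theorems 5 and 6 with $L=m$ yield
$$\mathrm{Price}(K,n)=\Theta\Big(\sqrt K\,\big(n(K+\log n)\big)^{1/4}\Big)\qquad\text{for all }K_0\le K\le n.$$

This price is below the worst-case regret $\sqrt{Kn}$ of a single task. However, it need not be a lower-order term in a given model.

**Theorem 7 (Leading term).** *For some constant $K$ and all large $n$, a model with $Q$ uniform on two points satisfies, for all $m$,*
$$R_*\le Cn^{1/4},\qquad\mathcal{BR}_1(m,n)\le mR_*+n^2,\qquad\mathcal{BR}_m(m,n)\ge m(R_*+cn^{1/4}).$$

## 7 RELATED WORK

The closest work is Hong et al. (2022), which extends the sequential meta-learning of Kveton et al. (2021) and Basu et al. (2021) to concurrent tasks. Guan and Xiong (2024) remove a logarithmic factor and add gap-dependent bounds, for both schedules. Jiang and Zhu (2025) also estimate the task covariance. These results are upper bounds, and they do not separate the optimal regrets of the two schedules. Zhu et al. (2026) prove a prior-dependent lower bound for a single linear Gaussian task.

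Parallel pulls in a single bandit are studied by Desautels et al. (2014) and Chan et al. (2021), who obtain nearly sequential rates after a burn-in. There, all pulls observe the same parameter. In our setting, each parameter is observed once per round, which is why more tasks cannot replace more rounds.

Several of our tools come from earlier work. Tian et al. (2017) use the fact that $t$ flips per coin reveal only $t$ moments of a population to characterize its estimation error. Building moment-matching priors by duality is standard (Wu and Yang, 2016), and Bogdanov et al. (2016) relate this duality to secret sharing. Our code is a secret-sharing scheme of the type in Chen et al. (2007). Arms that are useful only for their information appear in Russo and Van Roy (2018) and Simchowitz et al. (2021). The square-root saving in degree behind Lemma 4 is classical (Newman and Rivlin, 1976), and Taylor (2026) proves a form of it for adaptive sampling procedures. We include a proof because we need the dependence on $K$.

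## 8 CONCLUSIONS

We determine, up to constant factors, the price of concurrency in hierarchical Bernoulli bandits with many tasks. It grows polynomially with the horizon, even when only one bit of the task prior is unknown.

Several questions remain. Our constant $K_0$ is large, and the price for two arms is open. The group size $L_0$ in Theorem 6 is very large, and we do not optimize it. Finally, our hard priors have strongly dependent arms, and we do not know the price when the arms are independent given the hyper-parameter.

## A Change of Measure

The *latent variables* are $\mu_*$ and everything that a task draws in Section 4.1. Let $\mathbb P_0$ denote the model with the same latent variables, but with mean $b$ on all prize arms.

Suppose that the bonus of arm $Z$ is at most $u\le0.1$. Since $|b-1/2|\le\beta$, we have $\mathrm{kl}(b,b+u)\le5u^2$. Let $\sigma\le n$ be a stopping time, and let the event $E$ be determined by the latent variables and the first $\sigma$ rounds. The chain rule and Pinsker's inequality give
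$$|\mathbb P(E)-\mathbb P_0(E)|\le2u\sqrt{\mathbb E_0[N_Z(\sigma)]}.\tag{1}$$

Under $\mathbb P_0$, we couple the actual run with two auxiliary runs. They share its latent variables and all its randomness, except that some arms are forced to return $0$. Whether a pull of a live arm fires is decided by an independent coin.

**Muted run.** Run a $\tau$-blind policy for $\tau$ rounds with all signal arms returning $0$. It pulls the same arms as the actual run through round $T\wedge\tau$. By (L1), it is independent of the tuple formed by the task type and $(Z,V_1,V_2)$. So it pulls prize arm $Z$ at most $\tau/k$ times in expectation. When $\epsilon\le g\le0.1$, (1) gives
$$|\mathbb P(E)-\mathbb P_0(E)|\le2g\sqrt{\tau/k}\qquad\text{for }\sigma=T\wedge\tau.\tag{2}$$

**Key-muted run.** On a slow task, run a policy that is told $\mu_*$ for $n$ rounds, with key $\mu_*$ returning $0$. It pulls the same arms as the actual run through round $T'\wedge n$. It depends on $(Z,V)$ only through $W=Z+V$. Hence it is independent of $Z$, and it is also independent of $V$. So it pulls prize arm $Z$ at most $n/k$ times in expectation, and on a slow task
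$$|\mathbb P(E)-\mathbb P_0(E)|\le2\epsilon\sqrt{n/k}\le0.02\qquad\text{for }\sigma=T'\wedge n.\tag{3}$$

## B Proof of Lemma 2

Here $o(1)$ denotes a quantity that vanishes as $\eta\to0$, uniformly in all other parameters. The assumptions give $\epsilon\le g\le\eta$, $p\le\eta$, $\kappa\ge\eta^{-2}$, and $g\tau=\kappa/\eta$. The right-hand side of (2) is $2\eta$.

Suppose that a $\tau$-blind policy has Bayes regret $R<R_*+\kappa/200$. Let $X$ be its number of signal pulls. We derive contradictory bounds on $\mathbb E[X]$.

### B.1 Upper Bound on Signal Pulls

Consider an oracle that cycles through the alarm and key $\mu_*$ until an arm fires. Exactly one of these $2k$ arms is live. So given the arm means, the search takes at most $2k/p=2\kappa$ pulls in expectation. Each pull costs at most the best mean, whose expectation is at most $1/2+\beta+g+1/n$ by (L2).

If the alarm fires, the oracle pulls prize arm $Z$ from then on, which costs at most $1$ in expectation by (L2). If the key fires, it runs an optimal open policy. Therefore
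$$R_*\le\tfrac12R_{\rm open}+(1+2\beta+o(1))\kappa.\tag{4}$$

On a slow task, an open policy can imitate the blind policy without pulling signal arms. It knows $V$ and can draw the independent index of the other key itself, so it can simulate all signal rewards. It replaces each signal pull by a prize pull and ignores the reward. Each replacement saves at least $1/2-\beta-p$. Thus the blind policy has regret at least $R_{\rm open}+(1/2-\beta-p)\mathbb E[X\mid\text{slow}]$ on a slow task.

On an urgent task, each signal pull costs at least $1/2-\beta-p+g$. Outside the exceptional event in (L2), any other pull except prize arm $Z$ costs at least $g$. Averaging over the two types gives
$$R\ge\tfrac12R_{\rm open}+(\tfrac12-\beta-p)\,\mathbb E[X]+g\,\mathbb E[(n-N_Z(n))\mathbb 1\{\text{urgent}\}]-1.$$
We combine this with (4) and $R<R_*+\kappa/200$. For small $\eta$, we get
$$\mathbb E[X]\le(2.011+o(1))\kappa,\qquad\mathbb P(\text{urgent},\,N_Z(\tau)\le\tau/2)\le\frac{2\kappa}{g\tau/2}=4\eta.\tag{5}$$
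Moreover, the regret on a slow task is at most $2R\le R_{\rm open}+3\kappa<R_{\rm open}+\sqrt{k\tau}$. So by (L3),
$$\mathbb P(T'\le n\mid\text{slow})\ge0.9.\tag{6}$$

### B.2 First Search

Let $X_1$ count the signal pulls through round $T\wedge\tau$, and let $\bar X$ count those of the muted run. Markov's inequality for the muted run gives $\mathbb P_0(T>\tau,\,N_Z(\tau)>\tau/2)\le2/k\le2\eta$. With (2) and (5), this implies $\mathbb P_0(\text{urgent},\,T>\tau)\le8\eta$.

Given the muted run and an urgent task, each signal pull is live with probability at most $1/k$. By Jensen's inequality,
$$16\eta\ge\mathbb P_0(T>\tau\mid\text{urgent})\ge\mathbb E_0[(1-p)^{\bar X/k}]\ge\mathbb E_0[e^{-2\bar X/\kappa}].$$
Let $\ell=\frac14\log(1/\eta)$. Then $\mathbb P_0(\bar X<\ell\kappa)\le16\sqrt\eta$.

Given only the muted run, each signal pull is live with probability $1/(2k)$. For an integer $x\ge0$, we have $X_1>x$ exactly when $\bar X>x$ and none of the first $x$ signal pulls fires. Jensen's inequality and (2) give
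$$\mathbb P(X_1>x)\ge(1-p)^{x/(2k)}-18\sqrt\eta\qquad\text{for }0\le x<\ell\kappa.$$
We sum over these $x$ and use $\ell\to\infty$ and $\ell\sqrt\eta\to0$. This yields
$$\mathbb E[X_1]\ge(2-o(1))\kappa.\tag{7}$$
Under $\mathbb P_0$, the event $T>\tau$ implies $X_1=\bar X$. So by (2), (5), and Markov's inequality,
$$\mathbb P(T>\tau)\le\mathbb P(X\ge\ell\kappa)+\mathbb P_0(\bar X<\ell\kappa)+2\eta=o(1).\tag{8}$$

### B.3 Second Search

The probabilities in this step are conditioned on a slow task. Since $\mu_*$ is independent of the first $\tau$ rounds, a first firing in these rounds is in the wrong key with probability $1/2$. By (6) and (8),
$$\mathbb P(T\le\tau,\ T<T'\le n)\ge0.4-o(1).$$

When $T<T'\le n$, let $X_2$ count the signal pulls in rounds $T+1,\dots,T'$. Consider the first $\lfloor\kappa/5\rfloor$ signal pulls after the first firing in the key-muted run. This run is independent of $V$. So each of these pulls hits the live arm of key $\mu_*$, with a successful coin, with probability at most $p/k=1/\kappa$. A union bound and (3) give
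$$\mathbb P(T<T'\le n,\ X_2\le\kappa/5)\le0.22.$$

Hence, with probability at least $0.18-o(1)$, a slow task has more than $\kappa/5$ signal pulls that are not counted in $X_1$. A task is slow with probability $1/2$, so (7) gives
$$\mathbb E[X]\ge(2.018-o(1))\kappa.$$
This contradicts (5) once $\eta$ is a small enough constant. ∎

## C Proof of Lemma 3

All tasks in this appendix are slow.

### C.1 Case $k\ge\log_2n$

Let $b=1/2$, $\epsilon=0.01\sqrt{k/n}$, and $\delta=10^6\sqrt{k/n}$. Let $B=(16e)^{20}$, $\rho=B\delta$, and $\tau=\lfloor k/(4\rho)\rfloor=\Theta(\sqrt{kn})$. We have $\rho\le1/8$ when $n/k$ is large.

**Code.** Draw $k/2+\log_2k$ uniform vectors in $\mathbb F_2^k$. Let $\mathcal C$ be their span and $\mathcal C_0$ the span of the first $k/2$. Call a vector *light* if its weight is at most $k/20$. There are at most $2^{0.3k}$ light vectors.

Some nontrivial combination of the generators is light with probability at most $k2^{-0.2k}$. Some nonzero light vector is orthogonal to $\mathcal C_0$ with probability at most $2^{-0.2k}$. We fix generators for which neither happens. Then $\mathcal C_0$ has $k$ cosets in $\mathcal C$, which we label by $\mathbb Z_k$.

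Let $\Lambda_w^0$ be the law of $\lambda=\frac12\mathbf 1-\delta x$ for $x$ uniform in coset $w$. Let $\Lambda^{\rm u}$ be its law for $x$ uniform in $\{0,1\}^k$.

**Approximate moment matching.** We use Bernstein's growth inequality: a univariate polynomial of degree at most $\tau$ that is bounded by $1$ on $[-1,1]$ has modulus at most $(y+\sqrt{1+y^2})^\tau\le e^{\tau y}$ at $iy$, for $y\ge0$.

Let $f$ have degree at most $\tau$, with $|f|\le1$ on $[0,1]^k$. Take $u\in[1/4,3/4]^k$ and a real $v$ with $\|v\|_\infty\le\rho$. Applying the inequality to $\zeta\mapsto f(u+\zeta v/(4\rho))$ at $\zeta=4\rho i$ gives $|f(u+iv)|\le e^{4\rho\tau}\le e^k$. By Cauchy's estimate, the mixed derivative in any set $I$ of coordinates satisfies $|\partial_If|\le e^k\rho^{-|I|}$ on $[1/2-\delta,1/2]^k$.

The Walsh coefficient of $x\mapsto f(\frac12\mathbf 1-\delta x)$ at $I$ is $2^{-|I|}$ times an average of mixed differences with step $\delta$. So its modulus is at most $e^kB^{-|I|}$. Averaging over a coset of $\mathcal C_0$ removes all characters outside $\mathcal C_0^\perp$, and no nonzero vector of $\mathcal C_0^\perp$ is light. Therefore
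$$\Big|\int f\,\mathrm d(\Lambda_w^0-\Lambda^{\rm u})\Big|\le2^ke^kB^{-k/20}=8^{-k}.$$

**Exact moment matching.** By the Hahn–Banach and Riesz theorems, there is a signed measure $\nu_w$ on $[0,1]^k$ of total variation at most $8^{-k}$ that agrees with $\Lambda_w^0-\Lambda^{\rm u}$ on all polynomials of degree at most $\tau$. In particular, its total mass is zero. Let $\bar\nu=\sum_w|\nu_w|$ and
$$\Lambda_w=\frac{\Lambda_w^0+(\bar\nu-\nu_w)}{1+\|\bar\nu\|}.$$
These are probability measures that satisfy (L1). Since $\bar\nu-\nu_w\ge0$, each is a mixture that gives $\Lambda_w^0$ weight at least $1-k8^{-k}\ge1-1/n$. This proves (L2).

**Value of the key.** An open policy can pull each lock arm $\lceil20/\delta^2\rceil$ times and threshold its average at $1/2-\delta/2$. It then decodes $W$ from the nearest word of $\mathcal C$ and commits to prize arm $W-V$.

Under $\Lambda_W^0$, the lock pulls cost at most $42k/\delta\le0.01n\epsilon$. Each bit is wrong with probability at most $e^{-10}$ by Hoeffding's inequality. Decoding fails only if at least $k/40$ bits are wrong, which has probability at most $40e^{-10}<0.01$. The rest of the mixture costs at most $1$. Hence $R_{\rm open}\le0.02n\epsilon+1$.

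Now take a policy with $\mathbb P(T'>n)>0.1$. By (3) and Markov's inequality for the key-muted run, $\mathbb P(T'>n,\,N_Z(n)>n/2)\le0.02+2/k$. So with probability at least $0.08-2/k-1/n\ge0.06$, we have both $N_Z(n)\le n/2$ and $\max_a\lambda_a\le b$. The regret is thus at least $0.03n\epsilon$. This exceeds $R_{\rm open}$ by at least $10^{-4}\sqrt{kn}-1$, which is at least $\sqrt{k\tau}$ when $n/k$ is large. This proves (L3).

### C.2 Case $k<\log_2n$

Let $\tau\le\sqrt{n\log n}$ and $\epsilon\le10^{-3}/\sqrt n$. We fix both at the end. Define
$$e_w=\big(\cos\tfrac{2\pi w}k,\ \sin\tfrac{2\pi w}k\big),\qquad\psi(x)=\big(\cos((\tau+1)x),\ \cos((\tau+2)x)\big).$$
Under $\Lambda_w$, let $\lambda=0$ and $b=1/2+\beta\cos x$, where $x\in[0,\pi]$ has density $(1+\frac12e_w^\top\psi(x))/\pi$. A polynomial of degree at most $\tau$ in $b$ is a combination of $\cos(jx)$ with $j\le\tau$, and so is orthogonal to $\psi$. This proves (L1), and (L2) is immediate.

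**Posterior of $Z$.** Under $\mathbb P_0$, draw $\xi_1,\dots,\xi_n$ i.i.d. from $\mathrm{Ber}(b)$, and let a prize pull in round $t$ return $\xi_t$. Put $\phi_t=\mathbb E_0[\psi(x)\mid\xi_{<t}]$. Since $\sum_we_w=0$, the variable $x$ is uniform, and $\mathbb P_0(W=w\mid x)=(1+\frac12e_w^\top\psi(x))/k$.

The triple $(W,x,\xi)$ is independent of $\mu_*$, $V_1$, $V_2$, the signal coins, and the randomness of the policy. Given all of the latter and $\xi_{<t}$, the arm pulled in round $t$ is fixed, and $Z=a$ has probability
$$\big(1+\tfrac12e_{a+V}^\top\phi_t\big)/k.\tag{9}$$

**Value of the key.** Let $\pi^\circ$ be the open policy that always pulls the prize arm maximizing (9). It can compute $\phi_t$ because it sees every $\xi_t$. Call a prize arm *good* if it is one of the two best in (9), with ties broken by the value of $a+V$. We have $\cos(\pi/k)-\cos(2\pi/k)\ge6/k^2$. So pulling any arm that is not good, in any block, lowers the conditional probability of pulling prize arm $Z$ by at least $\|\phi_t\|_2/k^3$ relative to $\pi^\circ$.

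Suppose that $\gamma>0$ satisfies
$$\mathbb P_0(\|\phi_t\|_2\ge\gamma)\ge0.95\qquad\text{whenever }n/2\le t-1<n.\tag{10}$$
Take a policy with $\mathbb P(T'>n)>0.1$. By (1), all probabilities under $\mathbb P$ and $\mathbb P_0$ differ by at most $2\epsilon\sqrt n$. The key-muted run and $\xi$ are jointly independent of $V$, so that run pulls a good arm in round $t$ with probability at most $2/k$. Fix a round in (10). With $\mathbb P_0$-probability at least $0.1-2\epsilon\sqrt n-2/k-0.05\ge0.04$, the policy pulls an arm that is not good while $\|\phi_t\|_2\ge\gamma$. There are at least $n/4$ such rounds.

The regret of any policy is at least $\epsilon(n-\mathbb E[N_Z(n)])$, with equality for $\pi^\circ$. Changing the measure back for both policies, we see that the regret exceeds $R_{\rm open}$ by at least
$$n\epsilon\,\big(0.01\gamma k^{-3}-4\epsilon\sqrt n\big).\tag{11}$$

**Size of $\phi_t$.** Let $N=t-1\ge n/2$, and let $\hat b$ be the average of $\xi_{<t}$. The variable $x$ is uniform and $\hat b$ concentrates at $b$. So for large $n$, with probability at least $0.95$, we have $\hat b=1/2+\beta\cos\hat x$ for some $\hat x\in[0.05,\pi-0.05]$. We work on this event.

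The likelihood of $b$ is proportional to $e^{-N\mathrm{kl}(\hat b,b)}$. Outside the window $|b-\hat b|\le N^{-2/5}$, this is at most $e^{-2N^{1/5}}$. Inside the window, Taylor expansion with $v=\hat b(1-\hat b)$ gives
$$N\,\mathrm{kl}(\hat b,b)=\frac{N(b-\hat b)^2}{2v}+O(N^{-1/5}),\qquad x=\hat x-\frac{b-\hat b}{\beta\sin\hat x}+O(N^{-4/5}).$$
There, the prior density of $b$ is bounded below and varies by a factor $1+O(N^{-2/5})$. So the posterior of $b$ is within $O(N^{-1/5})$ of $\mathcal N(\hat b,v/N)$ in total variation. Since $\tau N^{-4/5}=O(N^{-1/5})$, for $j\in\{\tau+1,\tau+2\}$ we get
$$\mathbb E_0[\cos(jx)\mid\xi_{<t}]=\cos(j\hat x)\exp\Big(-\frac{j^2v}{2N\beta^2\sin^2\hat x}\Big)+O(n^{-1/5}).\tag{12}$$
The sine subtraction formula gives $|\cos((\tau+1)\hat x)|+|\cos((\tau+2)\hat x)|\ge\sin\hat x$. So one of the two cosines has modulus at least $0.024$.

**Parameters.** Take $\tau=\lfloor c\sqrt{n\log n}\rfloor$, with $c$ so small that the exponential in (12) is at least $n^{-1/25}$. Then (10) holds with $\gamma=n^{-1/20}$ for large $n$. Take $\epsilon=n^{-3/5}$. Then (11) is $\Omega(n^{0.35}/\log^3n)$, which exceeds $\sqrt{k\tau}=O(n^{1/4}\log n)$ for large $n$. This proves (L3). ∎

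## D Proof of Lemma 4

Let $D=K+\log n$. The function $f$ is itself a polynomial of degree at most $n$. So we may assume $14\sqrt{nD}<n$, and in particular $D\le n$.

Let $F(z)=f(\sin^2(z_1/2),\dots,\sin^2(z_K/2))$. This is a trigonometric polynomial that is even in each variable. For complex $\zeta$, we have $|\sin^2(\zeta/2)|+|\cos^2(\zeta/2)|=\cosh(\operatorname{Im}\zeta)$. The policy is a mixture of decision trees of depth $n$, whose leaves have average rewards in $[0,1]$. Induction on the depth gives
$$|F(z)|\le\cosh^n(y)\le e^{ny^2/2}\qquad\text{when }\|\operatorname{Im}z\|_\infty\le y.$$

Let $h=\lceil\sqrt{n/D}\rceil$, and consider the Fejér kernel
$$\Phi(\zeta)=\sum_{|j|<h}\Big(1-\frac{|j|}h\Big)e^{ij\zeta}=\frac1h\Big(\sum_{j=0}^{h-1}e^{ij\zeta}\Big)\Big(\sum_{j=0}^{h-1}e^{-ij\zeta}\Big).$$
By the Cauchy–Schwarz inequality and Parseval's identity, the mean of $|\Phi|$ on any horizontal line with $|\operatorname{Im}\zeta|\le1/h$ is at most $e$. For $u\in\mathbb Z^K$ and real $x$, let
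$$F_u(x)=(2\pi)^{-K}\int_{[0,2\pi]^K}F(x-w)\prod_{a=1}^Ke^{ihu_aw_a}\Phi(w_a)\,\mathrm dw.$$
This operation multiplies the Fourier coefficient of $F$ at $j\in\mathbb Z^K$ by $\prod_a(1-|j_a/h-u_a|)_+$. These weights sum to one over $u$, so $F=\sum_uF_u$.

Shifting each contour $w_a$ by $i\,\mathrm{sign}(u_a)/h$ gives $|F_u(x)|\le e^{-\|u\|_1+K+D/2}$. Since $\sum_{j\in\mathbb Z}e^{-|j|/2}<e^{3/2}$,
$$\sum_{\|u\|_1>6D}|F_u(x)|\le e^{K+D/2}\,e^{-3D}\,e^{3K/2}=n^{-5/2}.$$

The remaining sum $\sum_{\|u\|_1\le6D}F_u$ is real and even in each variable. Its frequencies satisfy $\|j\|_1\le h(6D+K)\le14\sqrt{nD}$. Each $\prod_a\cos(j_ax_a)$ is a polynomial of degree $\|j\|_1$ in the variables $\theta_a=\sin^2(x_a/2)$. So this sum is the required $q$. ∎

## E Proofs of Theorems 5–7

### E.1 Theorem 5

Let $k$ be the largest power of two that is at most $K/C_0$, where $C_0\ge5$ is a large constant, and let $K_0=2C_0^2$. Then $k\ge C_0$ and $n/k\ge C_0$. Lemma 3 gives a $\tau$-lock with $\tau=\Theta(\sqrt{n(k+\log n)})$. For large $C_0$, it meets the conditions of Lemma 2, and $\kappa=\Theta(\Psi(K,n))$.

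By Lemmas 1 and 2, each of the first $L$ tasks has Bayes regret at least $R_*+\kappa/200$. Every other task has Bayes regret at least $R_*$. This proves the concurrent bound.

For the sequential bound, note that swapping the two keys exchanges the two task priors. Let $\pi_1$ be optimal for $\mu_*=1$, and let $\pi_2$ be its mirror image. Let $G_{ij}$ be the expected reward of $\pi_i$ when $\mu_*=j$. Then $G_{11}=G_{22}$ and $G_{12}=G_{21}$, so using the wrong policy costs $\Delta=G_{11}-G_{12}$. Always running $\pi_1$ is a blind policy with regret $R_*+\Delta/2$. Thus Lemma 2 gives $\Delta\ge\kappa/100\ge1$.

In each task, run $\pi_i$ for the value $i$ that is most probable given the earlier tasks. Under either policy, the two hypotheses differ by $\Delta$ in expected reward. So their laws of one task history are at least $\Delta/n$ apart in total variation, and have Hellinger affinity at most $\alpha=\sqrt{1-\Delta^2/n^2}$.

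By induction, the affinity of the first $s-1$ task histories is at most $\alpha^{s-1}$. Hence task $s$ uses the wrong policy with probability at most $\alpha^{s-1}/2$. The total excess over $mR_*$ is at most
$$\frac{\Delta}{2(1-\alpha)}\le\frac{n^2}{\Delta}\le n^2.$$
This completes the proof. ∎

### E.2 Theorem 6

Let $J$ be the number of monomials of degree at most $\tau$. Let $M$ bound the coefficients of all polynomials of degree at most $\tau$ that are bounded by $2$ on $[0,1]^K$. It is finite because all norms on a finite-dimensional space are equivalent. Set $r=\lceil(nMJ)^2\rceil$ and $L_0=nJr$.

Condition on $\mu_*$ and write $P=P(\cdot\mid\mu_*)$. Each moment estimate is unbiased, with standard deviation at most $1/(2\sqrt r)$. Let $\Gamma$ be the $\ell_1$ distance between the moment vectors of $\hat P$ and $P$. By the choice of $\hat P$, it is at most twice the estimation error, so $\mathbb E[\Gamma]\le J/\sqrt r$.

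By Lemma 4, the expected rewards of any policy under $P$ and $\hat P$ differ by at most $2+nM\Gamma$. This bound has mean at most $3$. So the $n$-round regret of $\hat\pi$ under $P$ exceeds the optimum by at most $6$ in expectation.

Given $\mu_*$, the policy $\hat\pi$ is independent of the non-scout tasks. Step 4 therefore costs at most $m(R_*+6)$. The scouts cost at most $nJr\le L$, and MOSS costs at most $CL\sqrt{K\tau}=O(L\Psi(K,n))$. Adding these terms proves the claim. ∎

### E.3 Theorem 7

Use the construction of Appendix C.2 with a large constant $k$, $K=5k$, and $\tau=\lfloor c\sqrt n\rfloor$. For small $c$, the exponential in (12) is at least $1/2$. So (10) holds with $\gamma=0.01$ for large $n$.

Let $\epsilon=Cn^{-3/4}$. For a large enough $C$ and all large $n$, (11) is at least $\sqrt{k\tau}$. We therefore have a $\tau$-lock, and Lemma 2 applies with $\kappa=\Theta(n^{1/4})$. Since $R_{\rm open}\le n\epsilon$, (4) gives $R_*=O(n^{1/4})$. The other two claims follow as in Appendix E.1. ∎
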